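# A short proof of the pointwise rate for direct deconvolution of a mixture distribution with supersmooth errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Shen, Burch and Marron estimate a mixture of a pointmass and a density from data with additive errors of known distribution. Their main theorem gives a logarithmic rate for the mean squared error at each point other than the atom. It assumes that the characteristic function of the density is $O(|t|^{-\beta_1})$ with $\beta_1>1$, and that the error is symmetric, with a non-vanishing characteristic function obeying a supersmooth lower bound. We prove this theorem in a few lines, and without symmetry, by writing the two-stage estimator as one sample mean whose Fourier weight integrates to zero. The same step gives their consistency theorems for the density when its characteristic function is integrable. We also show that continuity of the density alone is not enough for consistency.

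**Keywords:** deconvolution; mean squared error; measurement error; mixture distribution; pointmass

**AMS Subject Classification:** 62G07; 62G20

## 1. Introduction

Some mutations leave the fitness of an organism unchanged, while others reduce it by a continuously varying amount. Since fitness is measured with error, recovering the distribution of these effects is a deconvolution problem with an atom. Lee *et al.* [1] solved it by estimating the mass of the atom and then plugging the estimate into a truncated Fourier inversion. Their analysis culminates in a pointwise mean squared error (MSE) rate away from the atom, for polynomially smooth densities and supersmooth errors [1, Theorem 4]. This paper gives a short proof of that theorem, with the same estimator, cut-offs and rate.

Kernel versions of the estimators were introduced by van Es *et al.* [2] for normal errors. Gugushvili *et al.* [3] obtained rates for the integrated risk over Sobolev classes, and Costa *et al.* [4] made the procedure adaptive. These results do not contain the pointwise theorem. In particular, the kernel conditions of [3] exclude the pointmass estimator of [1].

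To our knowledge, the only earlier proof of the theorem is the original one. Like the proof in [3], it compares the plug-in estimator with one that knows the pointmass. It uses four lemmas, together with a decomposition taken from the proof of another theorem. Along the way it finds the bias of the pointmass estimator, derives two exact variance formulas from the symmetry of the error, bounds covariances, and distinguishes two ranges of the error exponent.

None of these steps is needed. Both stages of the estimator are linear in the empirical characteristic function, so together they integrate it against a single weight. The atom adds a constant to the characteristic function, and the weight has integral zero. Hence the estimator is an average of bounded independent variables, and the atom contributes nothing to their mean. The rate follows without any analysis of the pointmass estimator.

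The estimates applied after this reduction are classical. We bound the bias by a Fourier tail and the variance by a squared $L^1$ norm, as Butucea and Comte [6, Section 2.2] do for targets without an atom; see also Fan [5]. Pensky [7] treats linear functionals more generally, including sparse targets. The contribution of an atom to the mean of an ordinary deconvolution estimator is computed in [2, Theorem 2.1]. Theorem 1 below, with essentially the proof given here, is a special case of Mynbaev *et al.* [8, Theorems 9 and 10]. Our contribution is the reduction to one weight and the simplification that it brings.

The model is as follows. The variable $X$ equals a known constant $a$ with probability $p$. Otherwise it is drawn from a density $f_c$ with characteristic function $\varphi_c$. We fix a real-valued version of $f_c$, the continuous one if there is one. We observe independent copies $Y_1,\dots,Y_n$ of $Y=X+Z$, where $Z$ is independent of $X$ and has known characteristic function $\varphi_Z$. **Throughout, $\varphi_Z$ has no real zeros.**

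Subtracting $a$ from $X$, from the data and from the evaluation point changes neither the estimates nor $|\varphi_c|$. We therefore take $a=0$. The generalised density and the characteristic function of $X$ are then

$$
f_X=p\,\delta_0+(1-p)f_c,\qquad \varphi_X(t)=\frac{E e^{itY}}{\varphi_Z(t)}=p+(1-p)\varphi_c(t). \tag{1}
$$

Section 2 defines the estimators and states the results, with the theorems numbered as in [1]. Section 3 contains the proofs. The main result, Theorem 4, depends only on Lemma 1.

## 2. The estimators and their limiting behaviour

Let $T=T_n$ and $M=M_n$ be positive non-random cut-offs, and put

$$
\hat\varphi_X(t)=\frac1n\sum_{j=1}^n\frac{e^{itY_j}}{\varphi_Z(t)},\qquad
\Lambda(u)=\int_0^u\frac{dt}{|\varphi_Z(t)|},\qquad
S_u(x)=\frac1{2\pi}\int_{-u}^{u}e^{-itx}\varphi_c(t)\,dt .
$$

All Fourier integrals in this paper are real, because replacing $t$ by $-t$ conjugates the integrand. The real parts taken in [1] can thus be omitted. If $Z$ is symmetric, then $\varphi_Z$ is real, continuous and free of zeros, hence positive. In that case conditions (3), (8) and (9) below are exactly those of [1].

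### 2.1. *The pointmass $p$*

The pointmass estimator of [1] is

$$
\hat p=\frac1{2T}\int_{-T}^{T}\hat\varphi_X(t)\,dt. \tag{2}
$$

**THEOREM 1** *If*

$$
T_n\to\infty,\qquad \frac{\Lambda(T_n)}{n^{1/2}T_n}\to0, \tag{3}
$$

*then $\hat p\to p$ in mean square, and hence in probability.*

### 2.2. *The continuous component $f_c$*

The density estimator of [1] is

$$
\hat f_c(x)=\frac{\hat g(x)}{1-\hat p},\qquad\text{where}\quad
\hat g(x)=\frac1{2\pi}\int_{-M}^{M}e^{-itx}\{\hat\varphi_X(t)-\hat p\}\,dt . \tag{4}
$$

We set $\hat f_c=0$ if $\hat p=1$. The two cut-offs interact through the number

$$
r=\frac1{2T}\int_{-M}^{M}e^{-itx}\,dt=
\begin{cases}\dfrac{\sin Mx}{Tx}, & x\ne0,\\[2mm] M/T, & x=0.\end{cases} \tag{5}
$$

**LEMMA 1** *For all real $x$, all $M,T>0$ and all $n\ge1$,*

$$
E\hat g(x)=(1-p)\{S_M(x)-rS_T(0)\}, \tag{6}
$$

$$
\operatorname{Var}\hat g(x)\le\frac{\{\Lambda(M)+|r|\Lambda(T)\}^2}{\pi^2n}. \tag{7}
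$$

The two cases of (5) give the two consistency theorems.

**THEOREM 2** *Let $p<1$ and $x\ne0$. Assume (3) and*

$$
M_n\to\infty,\qquad n^{-1/2}\Lambda(M_n)\to0. \tag{8}
$$

*Then $\hat f_c(x)\to f_c(x)$ in probability if and only if $S_{M_n}(x)\to f_c(x)$. In particular, $\hat f_c(x)$ is consistent when $\varphi_c$ is integrable.*

**THEOREM 3** *Let $p<1$. Assume (8) and*

$$
M_n=o(T_n),\qquad n^{-1/2}\Lambda(T_n)=O(1). \tag{9}
$$

*If $S_u(0)\to f_c(0)$ as $u\to\infty$, and in particular if $\varphi_c$ is integrable, then $\hat f_c(0)\to f_c(0)$ in probability.*

*Remark 1* Integrability of $\varphi_c$ is the standing premise of [1, Section 2.2], so these statements contain Theorems 2 and 3 of [1] under that premise. However, the premise is inferred there from continuity of $f_c$, and this inference is invalid. The next result shows that both theorems fail if only continuity is assumed. Theorem 4 is unaffected, since its hypotheses imply integrability.

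**PROPOSITION 1** *Let $p<1$. Fix either $x\ne0$ and cut-offs satisfying (3) and (8), or $x=0$ and cut-offs satisfying (8) and (9). Then there is a continuous, compactly supported density $f_c$ for which $\hat f_c(x)$ does not converge to $f_c(x)$ in probability.*

### 2.3. *Convergence rate of $\hat f_X$*

The estimator of $f_X$ in [1] is $\hat p\,\delta_0+(1-\hat p)\hat f_c$. As there, we cancel the factor $1-\hat p$, which gives $\hat f_X=\hat p\,\delta_0+\hat g$. Thus

$$
\hat f_X(x)=\hat g(x),\qquad f_X(x)=(1-p)f_c(x)\qquad(x\ne0).
$$

**COROLLARY 1** *Let $x\neq0$, and assume (3), (8) and $S_{M_n}(x)\to f_c(x)$. Then $\hat f_X(x)\to f_X(x)$ in mean square.*

The rate requires two tail conditions, labelled as in [1]:

- (B1) $|\varphi_c(t)|\le d_1|t|^{-\beta_1}$ for all large $|t|$, where $\beta_1>1$ and $d_1>0$.
- (V2) $|\varphi_Z(t)|\ge d_2\exp(-|t|^{\beta_2}/\gamma_2)$ for all large $|t|$, where $\beta_2,\gamma_2,d_2>0$.

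**THEOREM 4** *Assume (B1) and (V2), and that $\varphi_Z$ has no real zeros. Put $\alpha=\min(\beta_1-1,1)$ and*

$$
M_n=(\gamma_2/4)^{1/\beta_2}(\log n)^{1/\beta_2},\qquad
T_n=(\gamma_2/4)^{1/\beta_2}(\log n)^{\alpha/\beta_2}.
$$

*Then, for every $x\ne0$,*

$$
E\{\hat f_X(x)-f_X(x)\}^2=O\big((\log n)^{-2\alpha/\beta_2}\big)\qquad\text{as } n\to\infty .
$$

This is Theorem 4 of [1] with the symmetry assumption removed. The constant printed as $\gamma$ in that statement is $\gamma_2$, as its proof shows.

*Remark 2* The bound (7) is crude, and it does not reproduce the finer variance orders stated in [1, Lemma 4]. None of the four theorems needs them. In Theorem 4 the variance is polynomially small, while the rate to be proved is logarithmic.

*Remark 3* The cap $\alpha\le1$ comes only from the term $rS_T(0)$ in (6). For a fixed $x\neq0$, rounding $M_n$ down to a multiple of $\pi/|x|$ makes $r=0$. With this modified cut-off, the proof of Theorem 4 gives the rate $O((\log n)^{-2(\beta_1-1)/\beta_2})$ for every $\beta_1>1$.

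## 3. Theoretical proofs

We use two textbook facts [9, Section 26].

- *Fourier inversion.* If $\varphi_c$ is integrable, then $(2\pi)^{-1}\int e^{-itx}\varphi_c(t)\,dt$ is the continuous version of $f_c(x)$.
- *The Riemann–Lebesgue lemma.* For any density $f_c$, we have $\varphi_c(t)\to0$ as $|t|\to\infty$.

Theorem 4 uses only the first.

*Proof of Theorem 1* By (2), $\hat p$ is an average of $n$ independent variables bounded by $\Lambda(T)/T$, so its variance tends to zero by (3). Its mean is the average of $\varphi_X$ over $[-T,T]$. This tends to $p$, because $\varphi_X(t)\to p$ as $|t|\to\infty$. ■

*Proof of Lemma 1* Substituting (2) into (4) gives

$$
\hat g(x)=\frac1{2\pi}\int w(t)\hat\varphi_X(t)\,dt,\qquad
w(t)=e^{-itx}\,\mathbf 1_{\{|t|\le M\}}-r\,\mathbf 1_{\{|t|\le T\}},
$$

and $\int w=0$ by (5). So $\hat g(x)$ is the average of the independent, identically distributed real variables

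$$
\xi_j=\frac1{2\pi}\int w(t)\frac{e^{itY_j}}{\varphi_Z(t)}\,dt .
$$

Since $|\varphi_Z|$ is even, $|\xi_j|\le\{\Lambda(M)+|r|\Lambda(T)\}/\pi$, which proves (7). By Fubini's theorem, (1) and $\int w=0$,

$$
E\xi_j=\frac1{2\pi}\int w(t)\{p+(1-p)\varphi_c(t)\}\,dt=\frac{1-p}{2\pi}\int w(t)\varphi_c(t)\,dt,
$$

which is (6). ■

*Proof of Theorem 2 and Corollary 1* Here $|r|\le1/(T|x|)$, so $\operatorname{Var}\hat g(x)\to0$ by (3), (7) and (8). By the Riemann–Lebesgue lemma,

$$
|rS_T(0)|\le\frac1{\pi|x|}\cdot\frac1{2T}\int_{-T}^T|\varphi_c(t)|\,dt\to0 .
$$

Hence $\hat g(x)-(1-p)S_M(x)\to0$ in mean square by (6), which gives the corollary.

If $p<1$, then $1-\hat p\to1-p>0$ in probability by Theorem 1. So $\hat f_c(x)$ is consistent exactly when $\hat g(x)\to(1-p)f_c(x)$ in probability, that is, when $S_M(x)\to f_c(x)$. For integrable $\varphi_c$ this holds by Fourier inversion. ■

*Proof of Theorem 3* Now $r=M/T\to0$ and $T\to\infty$. Therefore $E\hat g(0)\to(1-p)f_c(0)$ by (6), and $\operatorname{Var}\hat g(0)\to0$ by (7)–(9). Conditions (8) and (9) imply (3), so $1-\hat p\to1-p>0$ in probability. Taking the quotient gives the claim. ■

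*Proof of Proposition 1* We adapt the classical uniform boundedness argument for divergent Fourier series [10, Chapter 5]. The preceding proofs show that $r\to0$, $\operatorname{Var}\hat g(x)\to0$ and $\hat p\to p$ in probability, whatever the density $f_c$. Consistency would therefore force $E\hat g(x)$ to converge. By (6) and Fubini's theorem,

$$
E\hat g(x)=(1-p)\int k_n(y)f_c(y)\,dy,\qquad
k_n(y)=\frac{\sin M(y-x)}{\pi(y-x)}-r\,\frac{\sin Ty}{\pi y}.
$$

Let $I=[x,x+1]$ if $x\ge0$, and $I=[x-1,x]$ otherwise. On $I$ we have $|y|\ge|y-x|$. For $M\ge1$, the substitution $u=M|y-x|$ gives

$$
\int_I|k_n(y)|\,dy\ge\frac1\pi\int_1^M\frac{|\sin u|-|r|}{u}\,du=\Big(\frac2{\pi^2}+o(1)\Big)\log M\to\infty .
$$

The left side is the norm of the functional $h\mapsto\int_I k_nh$ on the Banach space of continuous real functions on $I$ that vanish at both endpoints. By the uniform boundedness principle, $\int_I k_nh$ is unbounded in $n$ for some such $h$. The same is then true of the positive or the negative part of $h$. Extend that part by zero and normalise it to obtain $f_c$. ■

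*Proof of Theorem 4* By (B1), $\varphi_c$ is integrable, and by (5), $|r|\le1/(T|x|)$. So (6) and Fourier inversion give

$$
|E\hat f_X(x)-f_X(x)|\le\int_{|t|>M}|\varphi_c(t)|\,dt+\frac1{T|x|}\int|\varphi_c(t)|\,dt=O(M^{1-\beta_1}+T^{-1}).
$$

This is $O((\log n)^{-\alpha/\beta_2})$, because $\alpha\le\beta_1-1$.

Since $\varphi_Z$ is continuous and has no zeros, (V2) yields a constant $C$ with $1/|\varphi_Z(t)|\le C\exp(|t|^{\beta_2}/\gamma_2)$ for all $t$. For $|t|\le M$ this is at most $Cn^{1/4}$. For $n\ge3$ we have $T\le M$, so $\Lambda(T)\le\Lambda(M)\le CMn^{1/4}$. As $r\to0$, (7) gives

$$
\operatorname{Var}\hat f_X(x)=O(M^2n^{-1/2})=o\big((\log n)^{-2\alpha/\beta_2}\big).
$$

Adding the squared bias and the variance proves the theorem. ■
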